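# Transfer Learning in Gaussian Copula Graphical Models with Transformations of Unknown Direction

Claude

*Autonomous unpublished manuscript*

In a Gaussian copula graphical model, each variable is a monotone function of a latent normal variable. The graph of a single study does not depend on whether these functions increase or decrease. We ask what auxiliary studies are worth when each has its own unknown directions. Suppose there are $p$ variables, at most $s$ nonzero entries in each column of the precision matrix, and $K$ auxiliary studies of the same size $n$ as the target. With known directions, transfer divides the squared Frobenius error by $K$. We show that with unknown directions the optimal factor is $\min(K,s\log p)$, provided $n\ge s^3\log^2p$ and $s\le\sqrt p$. A rank-based polynomial-time estimator gains the square root of this factor. When $K$ and $s$ are small powers of $n\wedge p$, no low-degree polynomial estimator gains more, up to logarithms. For a single column, no estimator gains more than a factor $\log p$.

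## 1 Introduction

Brain connectivity networks are usually estimated from several recordings at once, because one recording is too short for the number of regions involved. In magnetoencephalography and electroencephalography, this meets a well-known obstacle. Source reconstruction determines the signal of each region only up to sign, and the sign changes from one recording to the next. Practitioners search for sign flips that make the estimated networks agree, and then pool (Vidaurre et al., 2018).

The same obstacle lies hidden in semi-parametric transfer learning. Li, Cai and Li (2023) introduced Trans-CLIME for Gaussian graphical models and determined the minimax rate. He, Li, Hu and Liu (2021) extended the algorithm to the Gaussian copula model of Liu, Lafferty and Wasserman (2009), giving every study its own *monotone* transformations. Their method averages Kendall-based correlation matrices over the auxiliary studies. A decreasing transformation, however, negates a row and a column of such a matrix. If the directions are independent and uniformly random, the average has expectation $I_p$, even when all studies have the same latent distribution. Their theorem must therefore be read with increasing transformations.

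We ask how much can be transferred when "monotone" is taken literally. The single-study rate for $p^{-1}\|\widehat\Omega-\Omega\|_F^2$ is $s\log p/n$. Put $\kappa=K\wedge\lfloor s\log p\rfloor$. When the latent distributions coincide, that rate is divided by the following factors.

| Directions | Estimators | Gain |
|---|---|---|
| known (Gaussian data; Li, Cai and Li, 2023) | all | of order $K$ |
| unknown (Theorems 4.1 and 4.2) | all | of order $\kappa$ |
| unknown (Theorem 4.3) | polynomial time | at least of order $\sqrt\kappa$ |
| unknown (Theorem 4.4) | polynomials of polylogarithmic degree | at most $\sqrt\kappa\,\mathrm{polylog}(p)$ |

Thus the $Kp$ unknown signs are statistically free up to $K\asymp s\log p$, and further studies do not improve the rate. For low-degree methods they are costly much earlier. Theorems 4.1–4.3 also allow the studies to differ, in the sense of the divergence matrix used by He et al.

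The problem is a form of multi-reference alignment (Bandeira et al., 2014; Bandeira, Niles-Weed and Rigollet, 2020). That literature mostly treats cyclic shifts, including shifts of sparse signals (Ghosh and Rigollet, 2023), whereas our group has $2^p$ elements. The closest computational result is due to Lei, Zhang and Zhu (2024). They found a gap between linear and square-root dependence on the number of layers of a block model with one unknown sign per layer. Here each study has $p$ unknown signs, and the square root applies to the sparsity as well. To our knowledge, no rates were previously known for graphical models with study-specific directions.

We borrow several tools: the debiasing formula of Janková and van de Geer (2015), the splitting of a Gaussian sign vector from Barber and Kolar (2018), the use of Grothendieck's inequality from Guédon and Vershynin (2016), the cumulant bound of Schramm and Wein (2022), and the comparison of Wishart and Gaussian densities from Bubeck et al. (2016).

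Section 2 describes the model, Section 3 the estimators and Section 4 the results. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

For a matrix $A$, let $A_j$ be its $j$-th column and $\|A\|_1=\max_j\|A_j\|_1$. The spectral, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. We write $\langle A,B\rangle=\sum A_{ij}B_{ij}$, and $\circ$ for the entrywise product. A set of positions is identified with its indicator matrix. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. A matrix is *$s$-sparse* if each row and each column has at most $s$ nonzero entries.

The constants $c,C>0$ may change from line to line. They depend only on the constant $M$ and the tuning constants introduced below. We assume throughout that $p$ exceeds a large constant.

### 2.1 Gaussian copula distribution

Let $\Sigma$ be a positive definite correlation matrix and let $f_1,\dots,f_p$ be strictly monotone. We write $X\sim\mathrm{NPN}_p(f,\Sigma)$ if $(f_1(X_1),\dots,f_p(X_p))^\top\sim N(0,\Sigma)$.

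Let $D$ be the sign matrix recording the directions of the $f_j$. The population Kendall matrix $T$ satisfies $\sin(\pi T/2)=D\Sigma D$ entrywise. Rank-based methods (Liu et al., 2012; Xue and Zou, 2012) therefore estimate $D\Omega D$, where $\Omega=\Sigma^{-1}$.

### 2.2 Transfer learning with unknown directions

For $k=0,1,\dots,K$, study $k$ has $n$ observations from $\mathrm{NPN}_p(f^{(k)},\Sigma^{(k)})$. Its direction matrix is $D^{(k)}$ and its precision matrix is $\Omega^{(k)}$. Study $0$ is the target, and $\Omega=\Omega^{(0)}$. We take $D^{(0)}=I_p$, which fixes the meaning of the signs in $\Omega$.

As in Li, Cai and Li (2023) and He et al. (2021), similarity is measured by
$$\Delta^{(k)}=\Omega\Sigma^{(k)}-I_p,\qquad \mathcal D(\Omega,\Omega^{(k)})=\|\Delta^{(k)}\|_1+\|(\Delta^{(k)})^\top\|_1 .$$
Let $h$ be a bound on these divergences, and put
$$\eta=\sqrt{\log p/n},\qquad \delta_n=\eta\wedge h .$$
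For known directions, the rate stated in both papers is $s\log p/(Kn)+h\delta_n$ when $h\lesssim s\eta$.

## 3 Methodology

We use the target and only the first $\kappa$ auxiliary studies. For $\lambda>0$, define
$$\psi(x)=\max\{-\lambda,\min(x,\lambda)\},\qquad \rho(x)=2\int_0^x\psi(t)\,dt .$$
So $\rho$ is Huber's loss: it equals $x^2$ for $|x|\le\lambda$ and $2\lambda|x|-\lambda^2$ otherwise. For matrices, $\psi$ acts entrywise and $\rho(A)=\sum\rho(A_{ij})$.

### 3.1 Rank-based estimator

Split each study into five folds of size $\lfloor n/5\rfloor$, numbered $0,\dots,4$. Let $\widehat T^{k,l}$ be the Kendall matrix of fold $l$ of study $k$, and let $\widehat S^{k,l}=\sin(\pi\widehat T^{k,l}/2)$.

On fold $0$, compute CLIME (Cai, Liu and Luo, 2011). Its $j$-th column minimizes $\|\omega\|_1$ subject to $\|\widehat S^{k,0}\omega-e_j\|_\infty\le\lambda_{\rm CL}$, and is set to zero if this is infeasible. Symmetrize by keeping the entry of smaller modulus in each pair, and call the result $P^k$. Then set
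$$Y^{k,l}=2P^k-P^k\widehat S^{k,l}P^k,\qquad l=1,\dots,4 .$$
Finally, let $\Pi(A)=Y^{0,1}+\psi(A-Y^{0,1})$. This map moves each entry of $A$ to within $\lambda$ of the target estimate.

### 3.2 Exhaustive alignment

Let $\mathcal L$ be the set of $s$-sparse matrices with entries in $(ns)^{-1/2}\mathbb Z\cap[-M,M]$.

**Step 1.** Minimize $\sum_{k=1}^\kappa\rho(Y^{k,1}-D_k\Theta D_k)$ over $\Theta\in\mathcal L$ and sign matrices $D_1,\dots,D_\kappa$. Let $\widehat\Theta$ be the minimizing $\Theta$.

**Step 2.** Let $\widehat D$ minimize $\rho(Y^{0,1}-D\widehat\Theta D)$ over sign matrices. Return $\widehat\Omega^{\rm ex}=\Pi(\widehat D\widehat\Theta\widehat D)$.

### 3.3 Semidefinite alignment

**Step 1.** Compute $V=\kappa^{-1}\sum_{k=1}^\kappa\psi(Y^{k,1})\circ\psi(Y^{k,2})$. Let $G$ maximize $\langle G,V\rangle$ over $s$-sparse $0$–$1$ matrices, not necessarily symmetric.

**Step 2.** For $1\le k\le\kappa$, let $X^k$ maximize
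$$\langle G\circ\psi(Y^{0,3})\circ\psi(Y^{k,3}),\,X\rangle\quad\text{subject to}\quad X\succeq0,\ \ X_{jj}=1\ \text{for all }j,$$
up to an additive error $p/n$.

**Step 3.** With $\operatorname{sign}(0)=0$, return
$$\widehat\Omega^{\rm sdp}=\frac1\kappa\sum_{k=1}^\kappa\Pi\big(G\circ\operatorname{sign}(X^k)\circ Y^{k,4}\big).$$

**Remark 3.1.** Step 1 is a bipartite $b$-matching problem and Step 2 is a semidefinite program, so $\widehat\Omega^{\rm sdp}$ is computable in polynomial time. Step 3 rounds each entry separately and never forms one sign per variable. This is why no connectivity assumption on the graph is needed. Neither estimator uses $h$.

## 4 Theoretical results

**Assumption A.** The observations are independent and distributed as in Section 2.2, with $K\ge1$ and arbitrary unknown $D^{(1)},\dots,D^{(K)}$.

**Assumption B.** For a constant $M\ge2$, we have $\|\Omega\|_1\le M$ and $\|\Sigma^{(k)}\|\le M$ for $0\le k\le K$.

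**Assumption C.** $2\le s\le p$ and $h\le s\eta\le1/2$.

These are versions of the conditions of He et al., and we use their parameter space
$$\mathbb G(s,h)=\Big\{(\Omega,\Omega^{(1)},\dots,\Omega^{(K)}):\ \max_j\|\Omega_j\|_0\le s,\ \ \max_k\mathcal D(\Omega,\Omega^{(k)})\le h\Big\}.$$
Let $\mathcal P(s,h)$ be the set of models with parameters in $\mathbb G(s,h)$ that satisfy Assumptions A and B. Take $\lambda_{\rm CL}=c_1\eta$ and $\lambda=c_2\eta$, with first $c_1$ and then $c_2$ sufficiently large.

**Theorem 4.1** (Convergence rate). *Under Assumption C, for every model in $\mathcal P(s,h)$, with probability at least $1-C/p$,*
$$\frac1p\|\widehat\Omega^{\rm ex}-\Omega\|_F^2\le C\Big(\frac{s\log p}{\kappa n}+h\delta_n+\frac{s^3\log^2p}{n^2}\Big).$$

**Theorem 4.2** (Minimax lower bounds). *Suppose Assumption C holds and $s\le\sqrt p$. Then*
$$\inf_{\widehat\Omega}\sup_{\mathcal P(s,h)}\mathbb P\Big\{\frac1p\|\widehat\Omega-\Omega\|_F^2\ge c\Big(\frac{s\log p}{\kappa n}+h\delta_n\Big)\Big\}\ge\frac18 .$$
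*Moreover, for every $K$ and every fixed $j$,*
$$\inf_{\widehat\Omega}\sup_{\mathcal P(s,0)}\mathbb P\Big\{\|\widehat\Omega_j-\Omega_j\|_2^2\ge\frac{cs}{n}\Big\}\ge\frac18 .$$

If $n\ge s^3\log^2p$, the last term of Theorem 4.1 is at most $1/n$. The minimax rate is then
$$\frac{s\log p}{Kn}+h\delta_n+\frac1n ,$$
so unknown directions cost exactly the additive term $1/n$.

He et al. obtain one rate for both the normalized Frobenius loss and the column loss. Here the two separate. An average column can be estimated with squared error of order $1/n$, while a prescribed column may incur $s/n$ however many studies are available.

We next take computation into account.

**Theorem 4.3** (Polynomial time). *Under Assumption C, for every model in $\mathcal P(s,h)$, with probability at least $1-C/p$,*
$$\frac1p\|\widehat\Omega^{\rm sdp}-\Omega\|_F^2\le C\Big(\frac{s\log p}{\sqrt\kappa\,n}+h\delta_n+\frac{s^3\log^2p}{n^2}\Big).$$

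**Theorem 4.4** (Low-degree lower bound). *There are absolute constants $C_0,c>0$ with the following property. Let $\nu\ge1$ be an integer such that*
$$C_0\,\nu\log p\le K\wedge s,\qquad K\vee s\le(n\wedge p)^{1/30}.$$
*Then there is a prior on the Gaussian models in $\mathcal P(s,0)$ under which*
$$\mathbb E\,\frac1p\|\widehat\Omega-\Omega\|_F^2\ \ge\ \frac{c}{\nu^4}\cdot\frac{s}{n\sqrt{K\wedge s}}$$
*for every $\widehat\Omega$ whose entries are polynomials of degree at most $\nu$ in the observations.*

For $\nu=\mathrm{polylog}(p)$, Theorems 4.3 and 4.4 match up to logarithms. If $K=s$, for example, the minimax error is of order $\log p/n$, as it is with known directions. The semidefinite upper bound and the low-degree lower bound are both $\sqrt s/n$, up to logarithms.

The comparison also holds in expectation. The prior satisfies $\|\Omega-I_p\|_F^2\le Cps/n$, and projecting our estimators onto this ball turns their bounds into bounds on the Bayes risk.

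The proof of Theorem 4.4 exhibits two obstacles. For $K\le s$, the edges are hard to locate. For $K>s$, the bound holds even when the graph is known, because the studies are hard to synchronize on a graph without short cycles.

## 5 Conclusion

Allowing transformations of either direction reduces the gain from $K$ auxiliary studies to $\min(K,s\log p)$. The square root of this gain is attainable efficiently, and is optimal up to logarithms among low-degree polynomials.

Theorem 4.4 is an unconditional statement about polynomials. It is standard evidence of computational hardness, but it is not a proof that all polynomial-time algorithms fail. We have not optimized its exponent $1/30$. We also leave open whether the last term in Theorem 4.1 can be removed when $s^2\log p\ll n\ll s^3\log^2p$. The paper contains no numerical experiments.

## Appendix A: Proofs of the main theorems

Write $\beta=h\delta_n+s^3\eta^4$ and $w_{ij}=\psi(\Omega_{ij})^2$.

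Every optimization problem in Section 3 is equivariant under sign changes of the auxiliary variables, and our arguments apply to any choice of solutions. In Lemmas A.2–A.4 and in the proofs of Theorems 4.1 and 4.3, we may therefore assume that $D^{(k)}=I_p$ for all $k$.

### A.1 Some useful lemmas

**Lemma A.1.** *Let $\widehat T$ be the Kendall matrix of one fold, and let $T=\mathbb E\widehat T$. Suppose the latent correlation matrix has eigenvalues in $[1/(2M),M]$. Then*
$$\mathbb E\exp\langle A,\widehat T-T\rangle\le\exp(C\|A\|_F^2/n)\qquad\text{whenever }\|A\|\le cn .$$

**Lemma A.2.** *Outside an event of probability at most $C/p$ determined by the folds numbered $0$, the following holds conditionally on those folds. We have*
$$Y^{k,l}=\Omega+B^k+R^{k,l}+\xi^{k,l}.$$
*Here $B^k$ is deterministic, $B^0=0$ and $\rho(B^k)\le Cph\delta_n$. The matrices $R^{k,l}$ and $\xi^{k,l}$ depend only on fold $(k,l)$, and*
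$$\mathbb E\exp\langle A,\xi^{k,l}\rangle\le\exp(C\|A\|_F^2/n)\qquad\text{whenever }\|A\|_1\vee\|A^\top\|_1\le cn.\tag{A.1}$$
*On an event $\mathcal E$ of probability at least $1-C/p$, for all $0\le k\le\kappa$ and $1\le l\le4$,*
$$\|R^{k,l}\|_{\max}\le Cs\eta^2,\qquad\|R^{k,l}\|_{\max}+\|\xi^{k,l}\|_{\max}\le\lambda/16 .$$

In the upper bounds we always condition on the folds numbered $0$ in this way. On $\mathcal E$ we have $\|Y^{0,1}-\Omega\|_{\max}\le\lambda/16$, so for every $A$,
$$|\Pi(A)_{ij}-\Omega_{ij}|\le2|\psi(A_{ij}-\Omega_{ij})|.\tag{A.2}$$

For an array $U$, let $U^\circ$ be obtained by setting to zero the entries of modulus greater than $\lambda$.

**Lemma A.3.** *Let $J\subset\{0,\dots,\kappa\}$. Fix a finite set $\mathcal F$ of arrays $(F^k)_{k\in J}$ of $s$-sparse matrices, and an element $\bar F\in\mathcal F$. Let $N$ be the number of distinct arrays $(F-\bar F)^\circ$ with $F\in\mathcal F$. If $\widehat F$ minimizes $\sum_{k\in J}\rho(Y^{k,1}-F^k)$ over $\mathcal F$, then on $\mathcal E$, except with probability $e^{-p}$,*
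$$\sum_{k\in J}\rho(\widehat F^k-\Omega)\le C\Big\{\sum_{k\in J}\rho(\bar F^k-\Omega)+\frac{\log N+p}{n}+|J|p\beta\Big\}.$$

**Lemma A.4.** *Let $Y,Y'$ be two of the matrices $Y^{k,l}$, from different folds, with noise terms $\xi,\xi'$. Then*
$$\psi(Y)\circ\psi(Y')=Q+A\circ\xi+A'\circ\xi'.$$
*Here $A$ depends only on the fold of $Y'$, $A'$ depends only on the fold of $Y$, and $\|A\|_{\max}\vee\|A'\|_{\max}\le\lambda$. On $\mathcal E$,*
$$Q_{ij}\ge w_{ij}/64-b_{ij}\ \text{ for all }i,j,\qquad Q_{ij}\le b_{ij}\ \text{ if }\Omega_{ij}=0 .$$
*The $b_{ij}\ge0$ are deterministic, and their sum over any $ps$ positions is at most $Cp\beta$.*

A *signed graph* is a symmetric matrix with zero diagonal and entries in $\{0,\pm1\}$.

**Lemma A.5.** *Under the hypotheses of Theorem 4.4, put*
$$r=(K\vee s)^4,\qquad\gamma=c_3\nu^{-4}(K\wedge s)^{-1/2},$$
*where $c_3$ is a small absolute constant. There is a random signed graph $A$ on $r$ vertices, with all degrees less than $s$, that has the following property. Suppose we observe*
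$$Z^k_{ij}=\sqrt\gamma\,A_{ij}d^k_id^k_j+g^k_{ij},\qquad i<j,\quad0\le k\le K,\tag{A.3}$$
*where $d^0_i=1$, the other $d^k_i$ are independent uniform signs, and the $g^k_{ij}$ are independent $N(0,1)$ variables, all independent of $A$. Then all polynomials $F_{ij}$ of degree at most $\nu$ satisfy*
$$\sum_{i<j}\mathbb E\{F_{ij}(Z)-A_{ij}\}^2\ge rs/64 .$$

### A.2 Proof of Theorem 4.1

Round the entries of $\Omega$ toward zero to get $\bar\Omega\in\mathcal L$ with $\|\bar\Omega-\Omega\|_F^2\le p/n$. Apply Lemma A.3 to Step 1, with $F^k=D_k\Theta D_k$ and $\bar F^k=\bar\Omega$.

The array $(F-\bar F)^\circ$ is determined by:

- the signs, with $2^{\kappa p}$ choices;
- the support of $\Theta$, with at most $(p+1)^{ps}$ choices;
- the two numbers $(\pm\Theta_{ij}-\bar\Omega_{ij})^\circ$ at each of at most $2ps$ positions.

Each of the last numbers takes at most $2\lambda\sqrt{ns}+1\le Cp$ values. Since $\kappa\le s\log p$, we get $\log N\le Cps\log p$.

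Put $\varepsilon=s\eta^2/\kappa+\beta$, and note that $\varepsilon\ge1/n$. Dividing the conclusion of the lemma by $\kappa$ gives $\min_D\rho(D\widehat\Theta D-\Omega)\le Cp\varepsilon$.

Now condition on the auxiliary data. Apply Lemma A.3 with $J=\{0\}$ and $\mathcal F=\{D\widehat\Theta D\}$, and let $\bar F$ attain the preceding minimum. Here $N\le2^p$, so $\rho(\widehat D\widehat\Theta\widehat D-\Omega)\le Cp\varepsilon$. The theorem follows from (A.2) and $\psi^2\le\rho$. ∎

### A.3 Proof of Theorem 4.2

Let $A$ be a signed graph with degrees at most $d\le s-1$, and let $d\theta\le1/4$. Let $W$ be the diagonal part of $(I-\theta A)^{-1}$, and define
$$\Omega_A=W^{1/2}(I-\theta A)W^{1/2}.\tag{A.4}$$
The law $P_A=N(0,(I-\theta A)^{-1})$ is a Gaussian copula distribution with precision matrix $\Omega_A$.

We have $W_{jj}\ge1$, and the Neumann series gives $W_{jj}\le1+\frac43(d\theta)^2$. Hence $\|\Omega_A-I\|_1\le2d\theta$, and Assumption B holds. If $A_{ij}\ne A'_{ij}$, the corresponding entries of $\Omega_A$ and $\Omega_{A'}$ differ by at least $\theta$. The eigenvalues of $I-\theta A$ lie in $[3/4,5/4]$, so $\mathrm{KL}(P_A,P_{A'})\le C\theta^2\|A-A'\|_F^2$.

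*Unknown signs.* Fix a forest with adjacency matrix $A_0$ and degrees less than $s$. Give its edges independent uniform signs to obtain $A$, and take $\theta=c/\sqrt n$. On a forest, $A=DA_0D$ for some sign matrix $D$. Give every study the latent precision matrix $\Omega_A$, and give the auxiliary studies the directions $D$. We can then take the target law to be $P_A$ and every auxiliary law to be $P_{A_0}$, whatever $A$ is.

Changing one sign changes the law of the data by at most $1/2$ in total variation, by Pinsker's inequality. So any estimator misses each sign with probability at least $1/4$. It therefore misses at least one eighth of the signs with probability at least $1/8$. Each miss costs at least $\theta^2$.

A maximum matching gives the Frobenius lower bound $c/n$. A star with center $j$ and $s-1$ leaves gives the column bound.

*Unknown support.* Put $b=\lfloor p/(2d)\rfloor\ge\sqrt p/4$. Take $d$ left groups and $d$ right groups, each of $b$ vertices. Join every left group to every right group by an independent uniform perfect matching. The resulting graph $A$ has $m=d^2b\ge pd/4$ edges.

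A uniform matching contains $t$ given edges with probability at most $(b-t)!/b!\le(e/b)^t$. So $A$ shares more than $m/2$ edges with a given member of the family with probability at most $2^m(e/b)^{m/2}\le p^{-m/8}$. Two members sharing at most $m/2$ edges satisfy $\|\Omega_A-\Omega_{A'}\|_F^2\ge2m\theta^2$. Every open Frobenius ball of squared radius $m\theta^2/2$ thus has prior mass at most $p^{-m/8}$.

If $n'$ observations have law $P_A$ and the others do not depend on $A$, Fano's inequality gives
$$\mathbb P\{\|\widehat\Omega-\Omega_A\|_F^2<m\theta^2/2\}\le\frac{Cn'm\theta^2+\log2}{(m/8)\log p}\le\frac12$$
whenever $\theta^2\le c\log p/n'$. We use this twice.

First, let all studies have law $P_A$, with $d=s-1$ and $\theta=c\eta/\sqrt{K+1}$. This gives the lower bound $cs\eta^2/K$.

Second, if $h>0$, let the auxiliary studies have law $N(0,I)$. Take $\theta=c\delta_n$ and $d=(s-1)\wedge\lfloor h/\delta_n\rfloor$. Assumption C gives $d\ge h/(2\delta_n)$, and $\mathcal D(\Omega_A,I)\le4d\theta\le h$. This gives the lower bound $ch\delta_n$.

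The largest of the three Frobenius bounds is of the stated order. ∎

### A.4 Proof of Theorem 4.3

Suppose the coefficients $a_k\in[-1,1]$ are jointly independent of the folds $(1,l),\dots,(\kappa,l)$. Apply (A.1) to $\pm ta_ke_ie_j^\top$ with $t=c\sqrt{n\log p/\kappa}$. Markov's inequality gives, except with probability $2p^{-3}$,
$$\Big|\frac1\kappa\sum_{k=1}^\kappa a_k\xi^{k,l}_{ij}\Big|\le\frac{C\eta}{\sqrt\kappa}.\tag{A.5}$$
We work on $\mathcal E$ and put $\varepsilon=s\eta^2/\sqrt\kappa+\beta$. Note that $\varepsilon\ge\sqrt{s\log p}/n$.

*Step 1.* The support $S$ of $\Omega$ is feasible, so $\sum_{S\setminus G}V_{ij}\le\sum_{G\setminus S}V_{ij}$. Apply Lemma A.4 to each summand of $V$. By (A.5), the averaged noise terms are at most $C\eta^2/\sqrt\kappa$ at every position. Both sums have at most $ps$ terms, and therefore
$$\sum_{(i,j)\notin G}w_{ij}\le Cp\varepsilon.\tag{A.6}$$

*Step 2.* Condition on $G$ and fix $k$. By Lemma A.4, write $\psi(Y^{0,3})\circ\psi(Y^{k,3})=Q+E$, with $E=A\circ\xi+A'\circ\xi'$. The all-ones matrix is feasible, so
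$$\sum_G(Q_{ij}+E_{ij})(1-X^k_{ij})\le p/n .$$
Grothendieck's inequality states that $|\langle H,X\rangle|\le2\max_{y,z\in\{\pm1\}^p}y^\top Hz$ for every matrix $H$ and every correlation matrix $X$. Since $0\le1-X^k_{ij}\le2$, it follows that
$$\frac1{64}\sum_Gw_{ij}(1-X^k_{ij})\le\frac pn+Cp\beta+4\max_{y,z}y^\top(G\circ E)z .$$

For fixed $y,z$, the matrix $H=G\circ A\circ yz^\top$ is independent of $\xi$. It satisfies $\|H\|_F^2\le ps\lambda^2$ and $\|H\|_1\vee\|H^\top\|_1\le s\lambda$. With $t=c\sqrt{n/s}/\lambda$, inequality (A.1) gives $\mathbb E\exp(t\langle H,\xi\rangle)\le e^{Cp}$. The same holds for $A'\circ\xi'$.

A union bound over the $4^p$ pairs $(y,z)$ bounds the maximum by $Cp/t\le Cp\sqrt{s\log p}/n$, except with probability $2e^{-p}$. Hence, for all $k\le\kappa$,
$$\sum_Gw_{ij}(1-X^k_{ij})\le Cp\varepsilon.\tag{A.7}$$

*Step 3.* Off $G$, the squared error at $(i,j)$ is at most $4w_{ij}$ by (A.2), and (A.6) applies.

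Fix $(i,j)\in G$ and drop these subscripts. Let $\sigma_k=\operatorname{sign}(X^k)$ and
$$u_k=(\sigma_k-1)\Omega+\sigma_k(B^k+R^{k,4}),$$
so that $\sigma_kY^{k,4}=\Omega+\sigma_k\xi^{k,4}+u_k$. Define $v_k$ by $\Pi(\sigma_kY^{k,4})=\Omega+\sigma_k\xi^{k,4}+v_k$.

If $|u_k|\le\lambda/2$, then $\Pi$ changes nothing and $v_k=u_k$. In all cases $|v_k|\le2\lambda$. Also, $\sigma_k\ne1$ implies $1-X^k\ge1$. Therefore
$$v_k^2\le16\psi(u_k)^2\le C\{w(1-X^k)+\rho(B^k)+s^2\eta^4\}.$$
The $\sigma_k$ are independent of the folds numbered $4$. By (A.5) and convexity, the squared error at this position is at most $C\eta^2/\kappa+2\kappa^{-1}\sum_kv_k^2$. Sum over $G$ and use (A.7). The exceptional probabilities add up to at most $C/p$. ∎

### A.5 Proof of Theorem 4.4

*The prior.* Take $r$ and $\gamma$ from Lemma A.5, and let $\theta=\sqrt{\gamma/n}$. Form $\lfloor p/r\rfloor$ independent blocks of $r$ variables, and let the remaining variables be independent standard normals. In each block, draw $A$ and $D^{(k)}=\operatorname{diag}(d^k)$ as in that lemma. Give study $k$ the law $N(0,(I-\theta A^k)^{-1})$, where $A^k=D^{(k)}AD^{(k)}$. All studies then have the latent precision matrix $\Omega_A$ of (A.4) on this block, so the model lies in $\mathcal P(s,0)$.

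*Reduction to Gram matrices.* Consider an entry of $\widehat\Omega$ inside one block. Average it over the data outside the block. Then average it over independent uniform orthogonal transformations of the $n$ observations of each study. By Jensen's inequality, neither operation increases the Bayes risk.

A polynomial invariant under the orthogonal group is a polynomial in inner products, by the first fundamental theorem of invariant theory. We may therefore assume that the entry is a polynomial of degree at most $\nu$ in
$$Z^k=\sqrt n\,(\widehat\Sigma^k-I_r),\qquad0\le k\le K,$$
where $\widehat\Sigma^k$ is the sample second-moment matrix of the block.

*Comparison with (A.3).* Fix $A$ and the signs. By the Wishart formula, $Z^k$ has density proportional to
$$\det(I+Z/\sqrt n)^{(n-r-1)/2}\exp\Big\{-\frac{\sqrt n}2\operatorname{tr}Z+\frac{\sqrt\gamma}2\operatorname{tr}(A^kZ)\Big\}.$$
Let $\phi_n$ be the joint density over $k$. Let $\phi$ be the Gaussian density proportional to $\exp\{-\frac14\sum_k\|Z^k-\sqrt\gamma A^k\|_F^2\}$. Under $\phi$, the off-diagonal entries follow (A.3) and the diagonal entries are independent noise.

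Let $\mathcal B=\{\sum_k\|Z^k\|_F^2\le R^2\}$ with $R^2=C(K+1)r^2$. Every entry has bounded second moment under $\phi_n$. For $C$ large, Markov's inequality gives $\phi_n(\mathcal B)\ge1/2$, and a chi-square tail bound gives $\phi(\mathcal B^c)\le e^{-r^2}$.

Expand $\log\det$ to second order. On $\mathcal B$, the function $\log(\phi_n/\phi)$ differs from a constant by at most
$$\frac C{\sqrt n}\sum_k\big(\|Z^k\|_F^3+r^{3/2}\|Z^k\|_F\big)\le\frac{CR^3}{\sqrt n}\le1 .$$
The last step uses $R^6\le C(K\vee s)^{27}$, $n\ge(K\vee s)^{30}$ and $K\vee s\ge C_0$. Since $\phi_n(\mathcal B)\ge1/2$, it follows that $\phi_n\ge\phi/(2e^2)$ on $\mathcal B$.

Gaussian hypercontractivity gives $\mathbb E_\phi F^4\le9^\nu(\mathbb E_\phi F^2)^2$ for polynomials of degree at most $\nu$ (O'Donnell, 2014). By Cauchy–Schwarz, $\mathcal B^c$ carries at most half of $\mathbb E_\phi F^2$. Thus
$$\mathbb E_{\phi_n}F^2\ge\mathbb E_\phi F^2/(4e^2).$$

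*Conclusion.* Apply this to $F=-\widehat\Omega_{ij}/\theta-A_{ij}$ and average over the prior. Integrate out the diagonal noise by Jensen's inequality. Lemma A.5 then yields
$$\sum_{i<j}\mathbb E(\widehat\Omega_{ij}+\theta A_{ij})^2\ge c\,rs\theta^2$$
in each block. By (A.4), $|(\Omega_A)_{ij}+\theta A_{ij}|\le2(s\theta)^2\theta|A_{ij}|$, and $(s\theta)^2\le s^{-28}$. So the same bound holds for $\sum_{i<j}\mathbb E(\widehat\Omega_{ij}-\Omega_{ij})^2$, with a smaller $c$. Summing over blocks and dividing by $p$ gives $cs\gamma/n$. ∎

### A.6 Proofs of the lemmas

**Proof of Lemma A.1.** Let $\Gamma$ be the latent correlation matrix, with the directions absorbed, and put $a^2=1/(2M)$. The sign vector of the difference of two observations has the law of $v=\operatorname{sign}(W+ag)$. Here $W\sim N(0,\Gamma-a^2I)$ and $g\sim N(0,I)$ are independent.

Let $F$ be convex and $1$-Lipschitz, and put $\varphi(W)=\mathbb E[F(v)\mid W]$. Given $W$, the coordinates of $v$ are independent and bounded. Talagrand's convex concentration inequality shows that $F(v)-\varphi(W)$ is conditionally sub-Gaussian with an absolute constant. Also,
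$$\nabla\varphi(W)=a^{-1}\mathbb E[\{F(v)-\varphi(W)\}g\mid W].$$
Bessel's inequality gives $\|\nabla\varphi\|_2^2\le a^{-2}\operatorname{Var}(F(v)\mid W)\le C$. By Gaussian concentration, $\varphi(W)$ is sub-Gaussian about its mean. Hence $\mathbb P(|F(v)-\mathbb EF(v)|\ge t)\le2e^{-ct^2}$.

For a centered vector with this property, Theorem 2.3 of Adamczak (2015) gives
$$\mathbb P(|v^\top Av-\mathbb Ev^\top Av|\ge t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$
Integrating the tail yields $\mathbb E\exp\langle A,vv^\top-T\rangle\le\exp(C\|A\|_F^2)$ for $\|A\|\le c$.

By Hoeffding's representation, $\widehat T$ is an average of means of $m\asymp n$ independent copies of $vv^\top$. Apply Jensen's inequality and then the last bound to $A/m$. ∎

**Proof of Lemma A.2.** Fix $k$, and write $\Theta=\Omega^{(k)}$, $\Gamma=\Theta^{-1}$ and $P=P^k$. Since $\Theta=(I+\Delta^{(k)})^{-1}\Omega$ and $h\le1/2$, we have $\|\Theta\|_1\le2M$. In particular, Lemma A.1 applies.

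Put $B^k=\Theta-\Omega=-\Delta^{(k)}\Theta$. Then $\|B^k\|_1\le2Mh$. The inequality $\rho(x)\le x^2\wedge2\lambda|x|$ gives the bound on $\rho(B^k)$.

By Hoeffding's inequality for U-statistics, each fold satisfies $\|\widehat T-T\|_{\max}\le C\eta$ except with probability $p^{-5}$. There are at most $Cp^2$ folds. These bounds define the two events in the lemma.

When the bound holds on fold $0$, each $\Theta_j$ is feasible for CLIME. The unsymmetrized solution $\widetilde P$ therefore satisfies $\|\widetilde P_j\|_1\le\|\Theta_j\|_1$ and
$$\|\widetilde P-\Theta\|_{\max}\le\|\Theta\|_1\|\Gamma\widetilde P-I\|_{\max}\le C\eta .$$
Both properties survive symmetrization. With $S$ the support of $\Omega_j$, they give
$$\|P_j-\Theta_j\|_1\le2\|(P_j-\Theta_j)_S\|_1+2\|(\Theta_j)_{S^c}\|_1\le Cs\eta .$$
Hence $\|P_j-\Theta_j\|_2^2\le Cs\eta^2$.

For a fold $l\ge1$, direct expansion gives
$$Y^{k,l}=\Theta-(P-\Theta)\Gamma(P-\Theta)-P(\widehat S^{k,l}-\Gamma)P .$$
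Define
$$\xi^{k,l}=-\tfrac\pi2\,P\{\cos(\pi T/2)\circ(\widehat T^{k,l}-T)\}P,\qquad R^{k,l}=Y^{k,l}-\Theta-\xi^{k,l}.$$
The quadratic term contributes at most $Cs\eta^2$ to each entry of $R^{k,l}$. The Taylor remainder of the sine contributes at most $C\eta^2$. Also $\|\xi^{k,l}\|_{\max}\le C\eta$. These constants do not depend on $c_2$, so the bound $\lambda/16$ holds for $c_2$ large.

Finally, $\langle A,\xi^{k,l}\rangle=\langle A^*,\widehat T^{k,l}-T\rangle$ with $A^*=-\frac\pi2\cos(\pi T/2)\circ(PAP)$. We have $\|A^*\|_F\le C\|A\|_F$ and $\|A^*\|\le C(\|A\|_1\vee\|A^\top\|_1)$. Lemma A.1 gives (A.1). ∎

**Proof of Lemma A.3.** All norms, inner products and losses below are summed over $k\in J$. We use two scalar inequalities. The first is $\rho(a+b)\le2\rho(a)+2\rho(b)$. The second, valid for $|z|\le\lambda/2$, is
$$\tfrac12\rho(a)\le\rho(z+a)-\rho(z)-2za\le\tfrac32\rho(a).$$
It follows by integration, since $\psi(z+t)-\psi(z)$ lies between $\frac12\psi(t)$ and $\frac32\psi(t)$.

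Put $z=R+\xi$, $U=\widehat F-\bar F$, $\hat a=\Omega+B-\widehat F$ and $\bar a=\Omega+B-\bar F$. Minimality and the second inequality give $\rho(\hat a)\le3\rho(\bar a)+4\langle z,U\rangle$. Consequently,
$$\rho(U)\le8\rho(\bar a)+8\langle z,U\rangle .$$

At an entry $u$ of $U$ with $|u|>\lambda$, we have $8|zu|\le\lambda|u|/2\le\rho(u)/2$. Since $U$ has at most $2|J|ps$ nonzero entries,
$$8\langle R,U^\circ\rangle\le\tfrac14\|U^\circ\|_F^2+C|J|ps^3\eta^4 .$$

For each of the $N$ possible arrays $U^\circ$, all absolute row and column sums are at most $2s\lambda\le c_2$. So (A.1) applies to $tnU^\circ$ when $t$ is a small constant. By independence, Markov's inequality and a union bound, except with probability $e^{-p}$,
$$8\langle\xi,U^\circ\rangle\le Ct\|U^\circ\|_F^2+\frac{8(\log N+p)}{tn}.$$
Choose $t$ with $Ct\le1/4$. The terms involving $U$ then total at most $\rho(U)/2$ and can be moved to the left. The first scalar inequality and the bound on $\rho(B^k)$ complete the proof. ∎

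**Proof of Lemma A.4.** Write $Y=\Omega+B+R+\xi$ and $Y'=\Omega+B'+R'+\xi'$. We argue at one position and take $b=C\{\rho(B)+\rho(B')+s^2\eta^4\}$. The following three cases are deterministic.

(i) Suppose $|B|\vee|B'|>\lambda/16$. Take $A=A'=0$. Then $|Q|+w\le2\lambda^2\le b$.

(ii) Suppose (i) fails and $|\Omega|>\lambda/4$. Take $A=A'=0$. On $\mathcal E$, both $Y$ and $Y'$ have the sign of $\Omega$ and modulus at least $\lambda/8$. So $Q\ge w/64$.

(iii) Otherwise, take $A=\psi(\Omega+B'+R')$ and $A'=\psi(Y)$. On $\mathcal E$ no truncation occurs, and
$$Q=(\Omega+B+R)(\Omega+B'+R').$$
This is at least $\Omega^2/2-b$, and it is at most $b$ when $\Omega=0$. ∎

**Proof of Lemma A.5.** Fix a graph $\mathcal H$ on $r$ vertices and a number $q\in(0,1]$. For $e\in\mathcal H$, let $A_e=b_e\sigma_e$, with independent $b_e\sim\mathrm{Bernoulli}(q)$ and uniform signs $\sigma_e$. Set $A_e=0$ off $\mathcal H$. Write $U^k_{ij}=\sqrt\gamma A_{ij}d^k_id^k_j$, and put
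$$q_0=\frac s{4r},\qquad\mu=\binom r2q_0\ge\frac{rs}{16}.$$

*Cumulant bound.* Fix $e_0\in\mathcal H$. For an array $\alpha=(\alpha^k_e)$ of nonnegative integers, let $\chi_\alpha$ be the joint cumulant of $A_{e_0}$ and of $\alpha^k_e$ copies of each $U^k_e$. Theorem 2.2 and Section 2.5 of Schramm and Wein (2022) apply to any signal observed in independent standard Gaussian noise. They give
$$\inf_{\deg F\le\nu}\mathbb E\{F(Z)-A_{e_0}\}^2\ \ge\ q-\Lambda(e_0),\qquad\Lambda(e_0)=\sum_{|\alpha|\le\nu}\frac{\chi_\alpha^2}{\alpha!},\tag{A.8}$$
where $|\alpha|=\sum\alpha^k_e$ and $\alpha!=\prod\alpha^k_e!$.

Let $H$ be the set of edges used by $\alpha$. Cumulants are multilinear, and they vanish when their arguments split into two independent groups. So $\chi_\alpha\ne0$ requires the following.

(a) The total multiplicity $\sum_k\alpha^k_e$ is odd for $e=e_0$ and even for all other $e$. This follows by flipping $\sigma_e$.

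(b) The graph $H$ is a connected subgraph of $\mathcal H$ containing $e_0$.

(c) For $k\ge1$, $|\alpha^k|\ne1$. This follows by flipping $d^k_i$ at one endpoint.

In the moment expansion of $\chi_\alpha$ over set partitions, each product of moments has modulus at most $\gamma^{|\alpha|/2}q^{|H|}$. The moduli of the coefficients add up to the number of ordered partitions whose first block contains $A_{e_0}$. This number is at most $(|\alpha|+1)^{|\alpha|}$. With $u=4\nu^2\gamma$, we obtain
$$\Lambda(e_0)\le\sum_Hq^{2|H|}S(H),\qquad S(H)=\sum_\alpha\frac{u^{|\alpha|}}{\alpha!}.$$
The first sum is over connected $H\ni e_0$ with at most $\nu$ edges. The second is over $\alpha$ with edge set $H$ and $\chi_\alpha\ne0$. For small $c_3$, we have $\nu u\le(K\wedge s)^{-1/2}$.

*Case 1: $K\le s$.* Let $\mathcal H$ be the complete graph and $q=q_0$. Put $x=u|H|\le K^{-1/2}$. Summing separately over each $\alpha^k$ and using (c),
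$$S(H)\le e^x(e^x-x)^K\le e(1+x^2)^K\le e^2 .$$
Adding one edge at a time shows that there are at most $(\nu r)^{m-1}$ connected graphs $H\ni e_0$ with $m\le\nu$ edges. Since $\nu rq^2\le1/2$, we get $\Lambda(e_0)\le2e^2q^2\le q/2$. By (A.8), the total risk is at least $\mu/2$.

It remains to enforce the degree bound. The event $\mathcal N$ that some degree is at least $s$ has probability at most $r(e/4)^s$. With the signs and noise fixed, $f=F_{e_0}(Z)-A_{e_0}$ is a polynomial of degree at most $\nu$ in the $b_e$. Biased hypercontractivity gives $\mathbb E_bf^4\le(9/q)^\nu(\mathbb E_bf^2)^2$ (O'Donnell, 2014, Theorem 10.21).

As $s\ge C_0\nu\log r$, Cauchy–Schwarz shows that $\mathcal N$ carries at most half of $\mathbb E_bf^2$. Conditioning $A$ on $\mathcal N^c$ thus leaves total risk at least $\mu/4$.

*Case 2: $K>s$.* Take $q=1$. Let $\ell\ge3$ be the least integer with $s^\ell\ge K^2$. Suppose for now that $\mathcal H$ has no cycle shorter than $\ell$.

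For $k\ge1$, let $H_k$ be the edge set of $\alpha^k$. Suppose $H_k$ has a bridge $e$. Flipping $d^k$ on one side of it negates $U^k_e$ and fixes every other variable in the cumulant. Since $|U^k_e|$ is constant, $U^k_e$ is independent of those variables, and $\chi_\alpha=0$. We may thus assume that every edge of $H_k$ lies on a cycle of $H_k$. In particular, $|\alpha^k|$ is zero or at least $\ell$.

Let $m=|H|$, and let $z$ be the dimension of the cycle space of $H$. Greedily choose $J_1\subset\{1,\dots,K\}$ so that the $H_k$ with $k\in J_1$ cover $\bigcup_{k\ge1}H_k$. Each choice adds an edge on a cycle, so it enlarges the cycle space of the union. Hence $|J_1|\le z$. Repeat this among the remaining indices to get $J_2$, and put $J=J_1\cup J_2$.

An edge used by an index outside $J\cup\{0\}$ is used in both $J_1$ and $J_2$. Together with (a), this gives
$$\sum_{k\in J\cup\{0\}}|\alpha^k|\ge2m-1 .$$

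There are at most $(K+1)^{2z}$ choices of $J$. Put $v=2e\nu u\le1/2$. Since $2z+1\le2\nu$ and $m^t/t!\le e^t$ for $t\ge m$, the indices in $J\cup\{0\}$ contribute at most
$$\sum_{t\ge2m-1}\frac{\{(2z+1)mu\}^t}{t!}\le\sum_{t\ge2m-1}v^t\le2v^{2m-1}.$$
Each other index contributes a factor of at most $1+(\nu u)^\ell\le1+1/K$. Therefore
$$S(H)\le2e\,(K+1)^{2z}v^{2m-1}.\tag{A.9}$$

We now choose $\mathcal H$. Start from an Erdős–Rényi graph with edge probability $q_0$. Delete every edge that lies on a cycle shorter than $\ell$ or touches a vertex of degree at least $s$. The expected number of deleted edges is at most
$$s^{\ell-1}+2\mu\,\mathbb P\{\mathrm{Bin}(r,q_0)\ge s-1\}\le K^2+\mu/8\le\mu/4 .$$

To bound $\sum_{e_0}\Lambda(e_0)$, sum the right side of (A.9) over all rooted connected subgraphs of the original random graph with at most $\nu$ edges. Build each one from its root, an edge at a time. An edge either reaches a new vertex, in at most $\nu r$ ways, or raises $z$ by one, in at most $\nu^2$ ways. Each step thus multiplies the expected count, weighted by $(K+1)^{2z}$, by at most
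$$q_0\{\nu r+\nu^2(K+1)^2\}\le\nu s .$$
Since $v=8ec_3/(\nu\sqrt s)$, for small $c_3$ we get
$$\mathbb E\sum_{e_0\in\mathcal H}\Lambda(e_0)\le2e\mu v\sum_{m\ge1}(\nu sv^2)^{m-1}\le\mu/4 .$$
Some realization of $\mathcal H$ therefore satisfies $\sum_{e_0\in\mathcal H}\{1-\Lambda(e_0)\}\ge\mu/2$. Its degrees are less than $s$, and (A.8) completes the proof. ∎
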